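\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\Pp}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\title{Gaussian Approximation for Agreement Profiles\\ and Min--Max Statistics of Any Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The length of the shortest interval holding a given weight of $m$ estimates is a minimum over exponentially many subsets, and is not covered by the high-dimensional central limit theory for maxima. We prove a Gaussian approximation for every statistic built from sample means by minima and maxima, nested to any depth, and more generally for the bottleneck value of any undirected network. Suppose the statistic has $N$ terms and the maximum norms of the $n$ independent centered observations have bounded $p$th moments, $2<p\le3$. The Wasserstein error on the root-$n$ scale is then at most of order $n^{1/p-1/2}(\log eN)^{1-1/p}$, whatever the mean and covariance. This cannot be improved even for a single maximum. With four moments, nested formulas attain the optimal rate $n^{-1/4}$ up to logarithms, as does the multiplier bootstrap. The proof replaces the statistic by the logarithm of an electrical conductance. Order statistics of every rank are covered. For the equally weighted agreement profile under three moments, the approximation is uniformly valid, ties included, if and only if $\log m=o(n^{1/4})$.
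\end{abstract}

\section{Introduction}
Suppose that a study with a few hundred participants is analyzed in many thousands of defensible ways. The results are summarized by their median, as in a specification curve (Simonsohn et al., 2020), or by the shortest interval containing most of them. Can the sampling error of such a summary be assessed as though the estimates were jointly Gaussian? D.~Chatterjee (2026) proposed the shortest-interval profile as a population measure of agreement and derived its directional limit. That limit keeps both the number $m$ of analyses and their targets fixed. In a large multiverse, $m$ may exceed the sample size $n$, and many targets are nearly tied.

There are two obstacles. Once $m$ is as large as $n$, even a Lipschitz function of bounded sample means can behave unlike its Gaussian counterpart. The structure of the summary must therefore be used. But the median and the shortest interval are defined through exponentially many subsets. In fact, any min--max formula for the median in terms of the coordinates, with a fixed number of levels, has size exponential in a power of $m$ (H{\aa}stad, 1986).

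For maxima, the theory of Chernozhukov et al.\ (2013, 2022) gives errors logarithmic in $m$, with recent refinements by Chernozhukov et al.\ (2026) and Lopes and Masini (2026). The closest work beyond maxima pays for the rank. For the $k$th largest coordinate, Ding et al.\ (2025) bound the Kolmogorov error by $k^2n^{-1/4}$ up to logarithms; see also Song and Feng (2026). Peccati and Turchi (2021) treat a minimum of maxima, and their Gaussian comparison for the median carries a factor $m^{1/2}$. Couplings of the whole vector (Cattaneo et al., 2026) apply to every Lipschitz statistic, and so meet the first obstacle.

We show that, in Wasserstein distance and under a moment condition of order at most three, nesting costs nothing. The worst error over all min--max statistics with $N$ terms has the same order as the worst error for a maximum of $N$ terms. Every order statistic has a deeply nested formula of polynomial size, so the dependence on rank disappears. The same holds for the agreement profile, uniformly over the targets.

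The proof uses an electrical interpretation. A maximum joins two circuits in parallel and a minimum joins them in series. The logarithm of the resulting conductance extends the log-sum-exp smoothing of S.~Chatterjee (2005) and Chernozhukov et al.\ (2013). The complex phase of a conductance never exceeds the largest phase of its components. We use this to bound every derivative of the smoothing without reference to the size or depth of the circuit.

\section{The population quantity and its network}
Let $m\ge2$, and let $w_1,\ldots,w_m>0$ be fixed weights with sum one. Write $w(A)=\sum_{i\in A}w_i$. The agreement profile of $x\in\R^m$ is
\[
 R_q(x)=\min_{A:\,w(A)\ge q}\ \max_{i,j\in A}(x_j-x_i),\qquad 0<q\le1.
\]
Throughout, $\|\cdot\|$ is the maximum norm, applied entrywise to matrices, and $|\cdot|_1$ is the sum of the absolute entries. The letters $C$ and $c$ denote positive absolute constants whose values may change.

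Take a finite connected undirected multigraph with distinct terminals $s$ and $v$. Label each edge $e$ by an affine function $a_e(x)=u_e^\top x+b_e$, where $|u_e|_1\le1$ and $b_e\in\R$. If there are at most $N$ edges, we call
\begin{equation}\label{eq:net}
 f(x)=\max_{P:\,s\to v}\ \min_{e\in P}a_e(x)
\end{equation}
a \emph{network statistic of size $N$}; the maximum is over paths. Joining two networks in parallel takes the maximum of their values, and joining them in series takes the minimum. A statistic built from single edges by these two operations is a \emph{formula}. A formula is thus an arbitrarily nested expression in minima and maxima, whose size counts its affine terms with repetition.

Both classes are closed under $f\mapsto f(\mu+\cdot)$ with no change of size. This is the source of uniformity over the targets. We put
\[
 \ell=\log(eN),\qquad \lambda=\log(2m),\qquad \ell_w=\min\{\log D,(\log m)^2\},
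\]
where $D$ is the least common denominator of the weights, taken as infinite if none exists. Equal weights have $D=m$.

\begin{proposition}[Size of the profile]\label{prop:size}
Every order statistic of $x$ is a formula with $\ell\le C\log m$. For every $q$, the function $R_q/4$ is a formula with $\ell\le C\ell_w$.
\end{proposition}
This follows from constructions of Valiant (1984) and Beimel and Weinreb (2006). The formulas are needed only in the proofs, since the statistics themselves are computed by sorting.

\section{Sharp Gaussian approximation}
For real random variables, let $d_W(Y,Y')=\sup_g|\E g(Y)-\E g(Y')|$, the supremum being over $1$-Lipschitz functions. This is also the least value of $\E|Y-Y'|$ over all couplings.

\begin{theorem}[Approximation at any depth]\label{thm:clt}
Let $\xi_1,\ldots,\xi_n$ be independent centered vectors in $\R^m$ with $M_p=\sum_k\E\|\xi_k\|^p<\infty$. Let $S=\sum_k\xi_k$ have covariance $V$, possibly singular, and let $G\sim N_m(0,V)$.

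\smallskip\noindent
(a) If $2<p\le3$, every network statistic of size $N$ satisfies
\[
 d_W\{f(S),f(G)\}\le C\,(M_p\,\ell^{\,p-1})^{1/p}.
\]
(b) If $3<p\le4$, every formula of size $N$ satisfies
\[
 d_W\{f(S),f(G)\}\le C\,\{M_p\,\ell^{\,p-2}(\ell+\lambda^3)\}^{1/p}.
\]
(c) If $G'\sim N_m(0,V')$, every formula of size $N$ satisfies
\[
 d_W\{f(G),f(G')\}\le C\,(\lambda\,\ell\,\|V-V'\|)^{1/2}.
\]
\end{theorem}
No lower bound on a variance is required, and the optimal path need not be unique.

The theorem rests on a deterministic result. Orient the edges arbitrarily, and let $(d\phi)_e$ be the increment along $e$ of a function $\phi$ on the vertices. For edge conductances $z_e>0$, the effective conductance is
\begin{equation}\label{eq:K}
 K(z)=\min\Bigl\{\sum_e z_e(d\phi)_e^2:\ \phi(s)=1,\ \phi(v)=0\Bigr\}.
\end{equation}

\begin{theorem}[Smoothing]\label{thm:smooth}
Let $f$ be a network statistic of size $N$. For $\beta>0$, put $F(x)=\beta^{-1}\log K(z)$ with $z_e=\exp\{\beta a_e(x)\}$. For all $x,h\in\R^m$ and $j\ge1$,
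\[
 |F(x)-f(x)|\le\beta^{-1}\log N,\qquad
 |D^jF(x)[h,\ldots,h]|\le2\,j!\,\beta^{j-1}\|h\|^j.
\]
If $f$ is a formula, then also $|\nabla^2F(x)|_1\le2\beta\lambda$.
\end{theorem}
The first inequality is the critical-path comparison of Ambegaokar et al.\ (1971). The second uses the phase property of passive circuits, which goes back to Brune (1931). The third uses an entropy bound on the variation of a martingale of probability vectors, as in Neyman (2013).

From now on, $X_1,\ldots,X_n$ are independent and identically distributed score vectors with mean $\theta$ and covariance $V$. Write
\[
 \widehat\theta=n^{-1}\sum_kX_k,\qquad S=n^{1/2}(\widehat\theta-\theta),\qquad B_p=(\E\|X_1-\theta\|^p)^{1/p},
\]
so that $M_p=n^{1-p/2}B_p^p$. The error of the Gaussian approximation to the profile is
\[
 \rho_q=d_W\bigl[n^{1/2}\{R_q(\widehat\theta)-R_q(\theta)\},\ R_q(n^{1/2}\theta+G)-R_q(n^{1/2}\theta)\bigr].
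\]
Since $n^{1/2}R_q(\widehat\theta)=R_q(n^{1/2}\theta+S)$, Proposition~\ref{prop:size} and Theorem~\ref{thm:clt} give, for all weights, $q$, $\theta$ and $V$,
\begin{equation}\label{eq:profile}
 \rho_q\le CB_p\,n^{1/p-1/2}\times
 \begin{cases}
 \ell_w^{\,1-1/p},&2<p\le3,\\
 \ell_w^{\,1-2/p}(\log m)^{3/p},&3<p\le4.
 \end{cases}
\end{equation}
The profile is translation invariant, so $B_p$ may be computed from the paired differences $X_{1i}-X_{11}$.

\begin{theorem}[Optimality]\label{thm:lower}
Let the weights be equal, $m\ge4$, $1/m<q\le1$, $2<p\le4$ and $B>0$. Over all laws of $X_1$ with $B_p\le B$,
\[
 \sup\rho_q\ge cB\,n^{1/p-1/2}\{\min(\log m,n)\}^{1-1/p}.
\]
The same lower bound holds for $\sup d_W(\max_iS_i,\max_iG_i)$.
\end{theorem}
Thus Theorem~\ref{thm:clt}(a) is sharp up to its constant. For equal weights and $\log m\le n$, the bound (\ref{eq:profile}) is sharp at every nontrivial retained weight when $p\le3$. When $3<p\le4$, it is within a factor $C(\log m)^{2/p}$ of the worst error. In particular, with three moments the worst error has exact order
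\[
 B\,\{(\log m)^4/n\}^{1/6}\qquad(\log m\le n).
\]
For fixed $B$, it tends to zero if and only if $\log m=o(n^{1/4})$.

\section{Simultaneous inference}
Let $\widehat V$ be the sample covariance with divisor $n$. Given the data, draw $G^*\sim N_m(0,\widehat V)$; this is the Gaussian multiplier bootstrap. Fix $0<\alpha<1$.

\begin{theorem}[Calibration]\label{thm:boot}
Suppose $B_4<\infty$. Let $f$ be a nonrandom formula of size $N$, let $\widehat c$ be the conditional $(1-\alpha)$ quantile of $f(G^*)$, and put $\varepsilon=B_4\{\ell^2(\ell+\lambda^3)/n\}^{1/4}$. The Wasserstein distance $\widehat d$ between the law of $f(S)$ and the conditional law of $f(G^*)$ satisfies $\E\widehat d^{\,2}\le C\varepsilon^2$. For every $\eta>0$,
\begin{align*}
 \Pp\{f(S)\le\widehat c+\eta\}&\ge1-\alpha-C(\varepsilon/\eta)^{2/3},\\
 \Pp\{f(S)\le\widehat c-\eta\}&\le1-\alpha+C(\varepsilon/\eta)^{2/3}.
\end{align*}
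\end{theorem}
The theorem concerns a fixed function of the sampling error. It does not justify replacing $n^{1/2}\theta$ by $n^{1/2}\widehat\theta$ in the Gaussian profile, which can fail at ties (Fang and Santos, 2019). A band can instead be calibrated from the agreement profile of the error itself. This allows a prescribed weight of large errors, in the spirit of generalized familywise error rates (Romano and Wolf, 2007).

Let $\delta$ range over $\{0,1/m,\ldots,(m-1)/m\}$, and put
\[
 \kappa_\delta=\bigl[\log\{e/\max(\delta,1/m)\}\bigr]^{1/2},\qquad T(x)=\max_\delta R_{1-\delta}(x)/\kappa_\delta.
\]
For a critical value $\tau$, define
\begin{align*}
 L_q(\tau)&=\max_{\delta<q}\,\{R_{q-\delta}(\widehat\theta)-\tau\kappa_\delta n^{-1/2}\},\\
 U_q(\tau)&=\min_{\delta\le1-q}\,\{R_{q+\delta}(\widehat\theta)+\tau\kappa_\delta n^{-1/2}\}.
\end{align*}

\begin{proposition}[Coverage]\label{prop:band}
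Suppose $B_4<\infty$. Let $\widehat c$ be the conditional $(1-\alpha)$ quantile of $T(G^*)$, let $\varepsilon_w=B_4\{\ell_w^2(\log m)^3/n\}^{1/4}$, and let $\eta>0$. With probability at least $1-\alpha-C(\varepsilon_w/\eta)^{2/3}$,
\[
 L_q(\widehat c+\eta)\le R_q(\theta)\le U_q(\widehat c+\eta)\quad\text{for all }0<q\le1.
\]
If all targets are equal, the band with critical value $\widehat c-\eta$ has coverage at most $1-\alpha+C(\varepsilon_w/\eta)^{2/3}$. Moreover, $\widehat c\le4\widehat\sigma\{\log(3/\alpha)\}^{1/2}$, where $\widehat\sigma^2=\max_i\widehat V_{ii}$.
\end{proposition}
With equal weights, bounded $B_4$ and $\log m=o(n^{1/5})$, the choice $\eta=\{(\log m)^5/n\}^{1/8}$ gives asymptotic coverage uniformly over targets and covariances. Setting aside weight $\delta>0$ leaves a noise allowance of order $\{\log(e/\delta)/n\}^{1/2}$, free of $m$. The price is that the estimated profile is read at $q\pm\delta$.

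\section{Illustrations}
\subsection{Order statistics}
For an order statistic of any rank, Theorem~\ref{thm:boot} holds with $\varepsilon\le CB_4\{(\log m)^5/n\}^{1/4}$. In particular, it calibrates the median of a specification curve of sample means under a specified null vector.

Now let two Gaussian vectors have equal means, and let their contrast variances differ by at most $\gamma$. Subtracting the first centered coordinate from all coordinates preserves expected order statistics and makes the covariances differ by at most $3\gamma/2$. By Theorem~\ref{thm:clt}(c), the expected order statistics differ by at most $C\gamma^{1/2}\log m$. For the median, Corollary~1 of Peccati and Turchi (2021) gives order $(\gamma m)^{1/2}$.

If all variances are at least $\sigma^2>0$, the $k$th largest Gaussian coordinate has density at most $Ck\sigma^{-1}(\log m)^{1/2}$ (Ding et al., 2025, Corollary~3.1). When one law has density at most $a$, the Kolmogorov distance is at most $(2a\,d_W)^{1/2}$. Theorem~\ref{thm:clt}(b) therefore gives Kolmogorov error at most
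\[
 C(kB_4/\sigma)^{1/2}\{(\log m)^7/n\}^{1/8}.
\]
For uniformly subexponential coordinates, $B_4=O(\log m)$. Ranks up to $n^{1/4}$ are then allowed, apart from logarithms, compared with $n^{1/8}$ in Theorem~4.1 of Ding et al.\ (2025).

\subsection{Connected groups of specifications}
Place a connected graph on the specifications, for example by joining those that differ in one analytical choice. Let $f_k(x)$ be the largest $t$ for which $\{i:x_i\ge t\}$ contains a connected group of at least $k$ specifications. This is the threshold underlying a cluster-size test.

Let $b_{ij}(x)$ be the maximum, over paths from $i$ to $j$, of the smallest coordinate on the path, with $b_{ii}(x)=x_i$. Replacing each edge by two in series, labeled by the coordinates of its endpoints, shows that $b_{ij}$ is a network statistic of size $m^2$. Also, $f_k$ is the maximum over $i$ of the $k$th largest of $b_{i1},\ldots,b_{im}$. Substituting these networks into the formula of Proposition~\ref{prop:size}, we find that Theorem~\ref{thm:clt}(a) applies with $\ell\le C\log m$, for every $k$.

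\subsection{Two limits}
A Lipschitz condition cannot replace the bound on size. Let $m=n$ be a power of two, let $H$ be a Hadamard matrix, and let $X_1$ be a uniformly chosen column of $H$ with a random sign. Then $\|X_1\|=1$ and $V=I$. Put
\[
 f(x)=n^{-1}\sum_j\operatorname{dist}\{n^{-1/2}(H^\top x)_j,\mathbb Z\}.
\]
By the Cauchy--Schwarz inequality, $f$ is $1$-Lipschitz for the maximum norm. Yet $f(S)=0$, whereas $\E f(G)$ is a positive constant independent of $n$.

Nor can Kolmogorov distance replace $d_W$ in Theorem~\ref{thm:clt}. Let the scores be independent random signs, with $m$ and $n$ odd and $m=n^3$. The median of $S$ has absolute value at least $n^{-1/2}$, whereas that of $G$ is $O_P(m^{-1/2})$. Their Kolmogorov distance is therefore at least $1/2-o(1)$. This is why Theorem~\ref{thm:boot} includes the allowance $\eta$.

\section{Discussion}
Gaussian approximation with logarithmic dependence on the dimension extends to every statistic with a short description in minima and maxima. The bounds measure absolute error on the root-$n$ scale. They extend to fitted estimators with a linear expansion, at the added cost of the expected maximum norm of the scaled remainder.

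Our lower bounds use the stated moment conditions. For light-tailed data we do not improve the known rates for maxima, and we do not know whether formulas of unbounded depth attain $n^{-1/2}$ up to logarithms. We also give no limit theory for the sharp projection endpoints of D.~Chatterjee (2026). The lower endpoint there involves a matching problem, and monotone formulas for matching have exponential size (Raz and Wigderson, 1992).

\section*{Appendix: Proofs}
\noindent\textit{Proof of Proposition~\ref{prop:size}.}
We use two published results. Majority on $r$ bits has a monotone Boolean formula of size $O(r^{5.3})$ (Valiant, 1984). Every threshold function of $m$ bits with nonnegative weights has a monotone circuit of polynomial size, unbounded fan-in and depth $O(\log m)$, and hence a monotone formula of size $m^{O(\log m)}$ (Beimel and Weinreb, 2006).

The condition that at least $k$ of $D$ bits equal one is majority on $2D-1$ bits, after adding $D-k$ ones and $k-1$ zeros. If $D<\infty$, repeat the $i$th bit $Dw_i$ times. The two results then show that $\mathbf1\{\sum_iw_ib_i\ge q\}$ has a monotone formula of size at most $\exp(C\ell_w)$. This function is nonconstant, so constant inputs can be eliminated.

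Replace conjunction by maximum, disjunction by minimum, and $b_i$ by $y_i$. The resulting function is at most $t$ exactly when the Boolean formula accepts the bits $\mathbf1\{y_i\le t\}$. It therefore equals
\[
 Q_q(y)=\min\bigl\{t:w(\{i:y_i\le t\})\ge q\bigr\}.
\]
Equal weights give the order statistics. Finally,
\[
 R_q(x)=\min_{i,j}Q_q\bigl\{(|2x_k-x_i-x_j|)_{k=1}^m\bigr\}.
\]
Indeed, the $(i,j)$ term is the length of the shortest interval of weight at least $q$ centered at $(x_i+x_j)/2$, and an optimal interval has such a center. Write each absolute value as a maximum of two terms and divide by four. This multiplies the size by $2m^2$, and $\log m\le C\ell_w$.

\medskip\noindent\textit{Proof of Theorem~\ref{thm:smooth}.}
Put $t=f(x)$, and let $P$ be an optimal simple path in (\ref{eq:net}). Every $\phi$ in (\ref{eq:K}) satisfies $1\le N\sum_{e\in P}(d\phi)_e^2$, so $K\ge e^{\beta t}/N$. Next let $\phi$ indicate the vertices reachable from $s$ through edges with $a_e(x)>t$. Then $\phi(v)=0$, and $(d\phi)_e\ne0$ implies $a_e(x)\le t$. Thus $K\le Ne^{\beta t}$, proving the first inequality.

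Now let the $z_e$ be complex with positive real parts. Seek a complex function $\phi$ with $\phi(s)=1$, $\phi(v)=0$ and
\begin{equation}\label{eq:kirch}
 \sum_ez_e(d\phi)_e(d\psi)_e=0\quad\text{whenever }\psi(s)=\psi(v)=0.
\end{equation}
This is a square linear system in the nonterminal values. If $\phi_0$ solves it with zero terminal values, taking $\psi=\overline{\phi_0}$ gives $\sum_ez_e|(d\phi_0)_e|^2=0$. Real parts and connectedness force $\phi_0=0$. Hence there is a unique solution $\phi_z$, holomorphic in $z$. The function $K(z)=\sum_ez_e(d\phi_z)_e^2$ is therefore a holomorphic extension of (\ref{eq:K}). Taking $\psi=\overline{\phi_z}-\phi_z$ in (\ref{eq:kirch}) gives
\[
 K(z)=\sum_ez_e|(d\phi_z)_e|^2.
\]
The coefficients are nonnegative and not all zero. Thus $\operatorname{Re}K>0$ and $|\arg K|\le\max_e|\arg z_e|$.

Fix $h\ne0$ and put $r=(\beta\|h\|)^{-1}$. For complex $\zeta$, the imaginary part of $\beta a_e(x+\zeta h)$ is at most $|\zeta|/r$ in absolute value. With the principal logarithm, $\chi(\zeta)=F(x+\zeta h)$ is therefore holomorphic for $|\zeta|<\pi r/2$, and $|\operatorname{Im}\chi|\le1/\beta$ for $|\zeta|\le r$. Integrating its Taylor series gives, for $j\ge1$,
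\[
 \frac{\chi^{(j)}(0)}{j!}\,r^j=\frac{\mathrm i}{\pi}\int_0^{2\pi}\operatorname{Im}\chi(re^{\mathrm i\omega})\,e^{-\mathrm ij\omega}\,d\omega.
\]
The right side has modulus at most $2/\beta$, proving the second inequality.

For a formula, conductances add in parallel and their reciprocals add in series. At each node, therefore, $F=\pm\beta^{-1}\log(e^{\pm\beta F_1}+e^{\pm\beta F_2})$. With probabilities $p_b\propto e^{\pm\beta F_b(x)}$, we have $\nabla F=\sum_bp_b\nabla F_b$ and
\[
 \nabla^2F=\sum_bp_b\nabla^2F_b\pm\beta\sum_bp_b(\nabla F_b-\nabla F)(\nabla F_b-\nabla F)^\top.
\]
At a leaf, choose a distribution $\nu$ on the $2m$ signed coordinate vectors with mean $u_e$, as is possible because $|u_e|_1\le1$. At other nodes put $\nu=\sum_bp_b\nu_b$. Its mean is $\nabla F$. Writing $\mathcal H$ for entropy, Pinsker's inequality gives
\[
 \sum_bp_b|\nabla F_b-\nabla F|_1^2\le\sum_bp_b|\nu_b-\nu|_1^2
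 \le2\Bigl\{\mathcal H(\nu)-\sum_bp_b\mathcal H(\nu_b)\Bigr\}.
\]
Induction from the leaves yields $|\nabla^2F|_1\le2\beta\mathcal H(\nu)\le2\beta\lambda$.

\medskip\noindent\textit{Proof of Theorem~\ref{thm:clt}.}
We may assume $M_p>0$. Let $g$ be $1$-Lipschitz and let $g_\beta(t)=\E g(t+Z/\beta)$, with $Z$ standard normal. Then $|g_\beta-g|\le1/\beta$ and $|g_\beta^{(j)}|\le C\beta^{j-1}$ for $1\le j\le4$. Put $\Psi=g_\beta\circ F$. Theorem~\ref{thm:smooth}, polarization and the chain rule give, for $1\le j\le4$,
\begin{equation}\label{eq:Psi}
 |\Psi-g\circ f|\le\ell/\beta,\qquad
 |D^j\Psi(x)[h_1,\ldots,h_j]|\le C\beta^{j-1}\prod_i\|h_i\|.
\end{equation}
For a formula, also $|\nabla^2\Psi|_1\le C\beta\lambda$.

Take $G$ independent of the summands, and put $S_t=t^{1/2}S+(1-t)^{1/2}G$ and $\varphi(t)=\E\Psi(S_t)$. Gaussian integration by parts gives, for $0<t<1$,
\[
 2\varphi'(t)=t^{-1/2}\sum_k\E\langle\nabla\Psi(S_t),\xi_k\rangle-\E\langle\nabla^2\Psi(S_t),V\rangle.
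\]
Let $\xi_k'$ be an independent copy of $\xi_k$, and let $\Delta_k=\xi_k-\xi_k'$. Since $\xi_k'$ is centered and can be exchanged with $\xi_k$,
\begin{align*}
 \E\langle\nabla\Psi(S_t),\xi_k\rangle
 &=\tfrac12\E\langle\nabla\Psi(S_t)-\nabla\Psi(S_t-t^{1/2}\Delta_k),\Delta_k\rangle\\
 &=\tfrac12t^{1/2}\,\E\int_0^1\gamma_k(r)\,dr,
\end{align*}
where $\gamma_k(r)=D^2\Psi(S_t-rt^{1/2}\Delta_k)[\Delta_k,\Delta_k]$. Let $\widetilde\Delta_k$ be a copy of $\Delta_k$ independent of everything else. As $V=\frac12\sum_k\E\Delta_k\Delta_k^\top$,
\begin{equation}\label{eq:stein}
 4\varphi'(t)=\sum_k\E\Bigl\{\int_0^1\gamma_k(r)\,dr-D^2\Psi(S_t)[\widetilde\Delta_k,\widetilde\Delta_k]\Bigr\}.
\end{equation}

(a) The bounds (\ref{eq:Psi}) for $j=2,3$ imply
\[
 |\{D^2\Psi(x)-D^2\Psi(x')\}[h,h]|\le C\beta^{p-1}\|x-x'\|^{p-2}\|h\|^2.
\]
In the $k$th term of (\ref{eq:stein}), move both Hessians to the point $S_t-t^{1/2}\xi_k$. This point is independent of $\Delta_k$ and $\widetilde\Delta_k$, so the two expectations then cancel. Each move has length at most $\|\xi_k\|+\|\xi_k'\|$, and by H\"older's inequality costs at most $C\beta^{p-1}\E\|\xi_k\|^p$. Integrating in $t$ gives
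\[
 d_W\{f(S),f(G)\}\le2\ell/\beta+C\beta^{p-1}M_p.
\]
Take $\beta^p=\ell/M_p$.

(b) Let $I_k=\mathbf1\{\beta\|\Delta_k\|\le1\}$, and define $\widetilde I_k$ in the same way. Inserting these indicators into the respective terms of (\ref{eq:stein}) costs at most
\[
 C\beta\sum_k\E\{\|\Delta_k\|^2(1-I_k)\}\le C\beta^{p-1}M_p.
\]
When $I_k=1$, the trapezoidal rule gives
\[
 \Bigl|\int_0^1\gamma_k(r)\,dr-\tfrac12\{\gamma_k(0)+\gamma_k(1)\}\Bigr|
 \le C\beta^3\|\Delta_k\|^4\le C\beta^{p-1}\|\Delta_k\|^p.
\]
Exchanging $\xi_k$ and $\xi_k'$ shows that $\E I_k\gamma_k(1)=\E I_k\gamma_k(0)$. This use of symmetry follows Fang and Koike (2022). With $\Gamma=\sum_kI_k\Delta_k\Delta_k^\top$, we obtain
\[
 4|\varphi'(t)|\le C\beta^{p-1}M_p+|\E\langle\nabla^2\Psi(S_t),\Gamma-\E\Gamma\rangle|.
\]
Nemirovski's inequality (D\"umbgen et al., 2010) states that, for independent vectors $Y_k\in\R^d$,
\begin{equation}\label{eq:nem}
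 \E\Bigl\|\sum_k(Y_k-\E Y_k)\Bigr\|^2\le C\log(2d)\sum_k\E\|Y_k\|^2.
\end{equation}
With $d=m^2$, it gives $\E\|\Gamma-\E\Gamma\|\le C(\lambda\beta^{p-4}M_p)^{1/2}$. Put $y=\beta^pM_p$ and use $|\nabla^2\Psi|_1\le C\beta\lambda$ to obtain
\[
 d_W\{f(S),f(G)\}\le C\beta^{-1}\{\ell+y+(\lambda^3y)^{1/2}\}.
\]
Choose $\beta$ so that $y=\ell^2/(\ell+\lambda^3)$. The expression in braces is at most $3\ell$, and (b) follows.

(c) Gaussian interpolation gives
\[
 |\E\Psi(G)-\E\Psi(G')|\le\tfrac12\|V-V'\|\sup_x|\nabla^2\Psi(x)|_1.
\]
The distance is therefore at most $2\ell/\beta+C\beta\lambda\|V-V'\|$. Take the infimum over $\beta$.

\medskip\noindent\textit{Proof of Theorem~\ref{thm:lower}.}
Put $d=\lfloor\min(m^{1/2},e^n)\rfloor\ge2$, so that $c\min(\log m,n)\le\log d\le n$. There is an absolute $c_0\in(0,1]$ such that the expected maximum of $d$ independent standard normal variables is at least $c_0(\log d)^{1/2}$. Set $r=c_0^2(\log d)/4$ and $b=B(n/r)^{1/p}$.

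Let $X_1-\theta$ vanish outside $d$ designated coordinates. On these, let it equal $b\zeta\epsilon$, where $\zeta$ is Bernoulli with mean $r/n$ and $\epsilon$ is an independent vector of independent random signs. Then $B_p=B$. Taking maxima over the designated coordinates,
\[
 \E\max_iS_i\le bn^{-1/2}\,\E\sum_k\zeta_k=brn^{-1/2}.
\]
The corresponding coordinates of $G$ are independent with variance $b^2r/n$, so $\E\max_iG_i\ge2brn^{-1/2}$. The expectations differ by at least
\[
 brn^{-1/2}=Bn^{1/p-1/2}r^{1-1/p}.
\]
Both estimates persist if the zero coordinates are included, proving the claim for the maximum. By symmetry, the same gap holds for minima.

Let $k=\lceil mq\rceil\ge2$. We choose $\mu=n^{1/2}\theta$ in terms of a large number $M$.

If $k>d$, give $\mu$ the value $M$ on the designated coordinates and zero on $k-d$ others. If $k\le d$, form $d$ groups of $k$ coordinates, which is possible since $d^2\le m$. In group $i$, put one designated coordinate at $10iM+M$ and the other $k-1$ at $10iM$. In either case, put all remaining coordinates at distinct multiples of $10M$ exceeding $10dM$.

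Let $y$ be supported on the designated coordinates, with $\|y\|\le M/2$. A set of $k$ coordinates of $\mu+y$ has diameter at least $8M$ unless it is one of the groups just constructed. Hence $R_q(\mu+y)-M$ is the largest designated coordinate of $y$ in the first case, and the smallest in the second. For every $y$, its absolute value is at most $2\|y\|$. Let $M\to\infty$ and apply dominated convergence to $y=S$ and $y=G$.

\medskip\noindent\textit{Proof of Theorem~\ref{thm:boot}.}
With $Y_k=X_k-\theta$,
\[
 \widehat V-V=n^{-1}\sum_k(Y_kY_k^\top-V)-\bar Y\bar Y^\top.
\]
By (\ref{eq:nem}), the first term has expected norm at most $CB_4^2(\lambda/n)^{1/2}$. By (\ref{eq:nem}) and convexity, $\E\|\bar Y\|^2\le CB_4^2\min(1,\lambda/n)$. Thus $\E\|\widehat V-V\|\le CB_4^2(\lambda/n)^{1/2}$. Theorem~\ref{thm:clt}(b) and (c) give
\[
 \widehat d\le C\varepsilon+C(\lambda\ell\|\widehat V-V\|)^{1/2},
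\]
and hence $\E\widehat d^{\,2}\le C\varepsilon^2$.

The remaining claims are trivial if $\varepsilon=0$. Otherwise, let $H$ be the distribution function of $W=f(S)$, and $H^*$ the conditional distribution function of $f(G^*)$. Testing against a linear ramp shows that, for all $t$,
\[
 H(t+\eta)\ge H^*(t)-\widehat d/\eta,\qquad H^*(t+\eta/2)\ge H(t)-2\widehat d/\eta.
\]
Put $d_0=\varepsilon^{2/3}\eta^{1/3}$ and suppose $\widehat d\le d_0$. Then $W>\widehat c+\eta$ implies $H(W-)\ge1-\alpha-d_0/\eta$, an event of probability at most $\alpha+d_0/\eta$. Likewise, $W\le\widehat c-\eta$ implies $H^*(W+\eta/2)<1-\alpha$, and so $H(W)\le1-\alpha+2d_0/\eta$. This event has probability at most $1-\alpha+2d_0/\eta$. Both $d_0/\eta$ and $\Pp(\widehat d>d_0)$ are at most $C(\varepsilon/\eta)^{2/3}$, the latter by Markov's inequality.

\medskip\noindent\textit{Proof of Proposition~\ref{prop:band}.}
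Sets of weights at least $q$ and $1-\delta$ intersect in weight at least $q-\delta$. Therefore
\[
 R_{q-\delta}(x\pm y)\le R_q(x)+R_{1-\delta}(y)\qquad(\delta<q\le1).
\]
Apply this to $\widehat\theta=\theta+n^{-1/2}S$ at weight $q$, and to $\theta=\widehat\theta-n^{-1/2}S$ at weight $q+\delta$. The band with critical value $\tau$ then covers whenever $T(S)\le\tau$. If all targets are equal, coverage implies $L_1(\tau)\le0$, which is the event $T(S)\le\tau$. Since $\kappa_\delta\ge1$, Proposition~\ref{prop:size} shows that $T/4$ is a formula with $\ell\le C\ell_w\le C\lambda^3$. Theorem~\ref{thm:boot} gives both coverage statements.

For the last claim, assume $\widehat\sigma>0$. Given the data,
\[
 \sum_i(w_i+1/m)\exp\{(G_i^*)^2/(4\widehat\sigma^2)\}
\]
has mean at most $2^{3/2}$, so it is below $3/\alpha$ with probability at least $1-\alpha$. On this event, put $\delta'=\max(\delta,1/m)$ and $t=2\widehat\sigma[\log\{3/(\alpha\delta')\}]^{1/2}$. The set $J=\{i:|G_i^*|>t\}$ satisfies $w(J)+|J|/m<\delta'$. Thus $w(J)\le\delta$, with $J$ empty when $\delta=0$. Consequently, for every $\delta$,
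\[
 R_{1-\delta}(G^*)\le2t\le4\widehat\sigma\kappa_\delta\{\log(3/\alpha)\}^{1/2}.
\]

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Ambegaokar, V., Halperin, B. I. and Langer, J. S. (1971). Hopping conductivity in disordered systems. \emph{Phys. Rev. B} 4, 2612--2620.

Beimel, A. and Weinreb, E. (2006). Monotone circuits for monotone weighted threshold functions. \emph{Inform. Process. Lett.} 97, 12--18.

Brune, O. (1931). Synthesis of a finite two-terminal network whose driving-point impedance is a prescribed function of frequency. \emph{J. Math. and Phys.} 10, 191--236.

Cattaneo, M. D., Masini, R. P. and Underwood, W. G. (2026). Higher-order Yurinskii coupling. arXiv:2611.41795.

Chatterjee, D. (2026). Inference on agreement among analytical specifications. arXiv:2611.40373.

Chatterjee, S. (2005). A simple invariance theorem. arXiv:math/0508213.

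Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. \emph{Ann. Statist.} 41, 2786--2819.

Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2022). Improved central limit theorem and bootstrap approximations in high dimensions. \emph{Ann. Statist.} 50, 2562--2586.

Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.

Ding, Y., Li, Q., Shi, Y., Sun, L. and Zhang, L. (2025). Gaussian multiplier bootstrap procedure for the $k$th largest coordinate of high-dimensional statistics. arXiv:2508.14400.

D\"umbgen, L., van de Geer, S. A., Veraar, M. C. and Wellner, J. A. (2010). Nemirovski's inequalities revisited. \emph{Amer. Math. Monthly} 117, 138--160.

Fang, X. and Koike, Y. (2022). New error bounds in multivariate normal approximations via exchangeable pairs with applications to Wishart matrices and fourth moment theorems. \emph{Ann. Appl. Probab.} 32, 602--631.

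Fang, Z. and Santos, A. (2019). Inference on directionally differentiable functions. \emph{Rev. Econ. Stud.} 86, 377--412.

H{\aa}stad, J. (1986). Almost optimal lower bounds for small depth circuits. \emph{Proc. 18th ACM Symp. Theory of Computing}, 6--20.

Lopes, M. E. and Masini, R. (2026). High-dimensional Gaussian and bootstrap approximation: near $1/\sqrt n$ rates with general covariance. arXiv:2611.17923.

Neyman, A. (2013). The maximal variation of martingales of probabilities and repeated games with incomplete information. \emph{J. Theoret. Probab.} 26, 557--567.

Peccati, G. and Turchi, N. (2021). The discrepancy between min-max statistics of Gaussian and Gaussian-subordinated matrices. arXiv:2109.12137.

Raz, R. and Wigderson, A. (1992). Monotone circuits for matching require linear depth. \emph{J. ACM} 39, 736--744.

Romano, J. P. and Wolf, M. (2007). Control of generalized error rates in multiple testing. \emph{Ann. Statist.} 35, 1378--1408.

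Simonsohn, U., Simmons, J. P. and Nelson, L. D. (2020). Specification curve analysis. \emph{Nature Hum. Behav.} 4, 1208--1214.

Song, F. and Feng, L. (2026). High dimensional bootstrap and asymptotic expansion for the $k$-th largest coordinate. arXiv:2604.04785.

Valiant, L. G. (1984). Short monotone formulae for the majority function. \emph{J. Algorithms} 5, 363--366.

\endgroup
\end{document}
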